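# KERNEL DENSITY ESTIMATION FOR DIFFUSIONS ON SURFACES: THE UNIFORM MINIMAX RISK UP TO A PARAMETRIC TERM

Claude

*Autonomous unpublished manuscript*

**Résumé.** Une diffusion stationnaire de générateur $\frac12\Delta+b$ est observée sur $[0,T]$, sur une surface riemannienne connue, compacte, connexe et sans bord. La dérive $b$ est inconnue, bornée, éventuellement un gradient, et le logarithme de la densité marginale $f$ parcourt une boule de Hölder d'ordre $s\ge1$. Nous montrons que le risque minimax pour la perte $\sup_x|\hat f(x)^{1/2}-f(x)^{1/2}|$ vaut
$$\frac1{\sqrt{2\pi T}}\Big(\frac{\log T}{s}-\frac34\log\log T+O(1)\Big).$$
L'estimateur à noyau de Pelletier en temps continu atteint ce développement avec une fenêtre choisie à partir des données, pour tout $s$ ne dépassant pas l'ordre du noyau. Lorsque $s$ est connu, nous construisons aussi des bandes de confiance de largeur optimale à $O(T^{-1/2})$ près.

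**Mots-clés.** *Estimateur à noyau, surfaces riemanniennes, processus à temps continu, risque minimax, champs log-corrélés.*

**Abstract.** A stationary diffusion with generator $\frac12\Delta+b$ is observed over $[0,T]$ on a known closed connected Riemannian surface. The drift $b$ is unknown, bounded and possibly a gradient, and the logarithm of the marginal density $f$ ranges over a Hölder ball of order $s\ge1$. We prove that the minimax risk for the loss $\sup_x|\hat f(x)^{1/2}-f(x)^{1/2}|$ is
$$\frac1{\sqrt{2\pi T}}\Big(\frac{\log T}{s}-\frac34\log\log T+O(1)\Big).$$
The first two terms depend neither on the surface nor on the radius of the ball. The continuous time Pelletier kernel estimator attains this expansion with a data-driven bandwidth, simultaneously for all $s$ up to the order of the kernel. For known $s$, we also construct confidence bands whose width is optimal up to $O(T^{-1/2})$.

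**Keywords.** *Kernel density estimation, Riemannian surfaces, continuous time process, minimax risk, log-correlated fields.*

## 1 Introduction

Directions in space and pairs of dihedral angles (Mardia et al. (2008)) are data on a surface, and they are often recorded along a trajectory. Kouadio, Monsan and Yao extended the kernel estimator of Pelletier (2005) to mixing processes in continuous time on a compact manifold. On a surface, their bound gives a pointwise error of order $T^{-1/3}$, as for $T$ independent observations. It has been known since Castellana and Leadbetter (1986) that an irregular path can be much more informative (see Bosq (1998)). This raises two questions. How accurately does a trajectory determine the whole density? Does the kernel estimator extract all that it contains?

For scalar diffusions the rate is $T^{-1/2}$ (Kutoyants (2004)). For diffusions in $\mathbb R^d$ we refer to Dalalyan and Reiß (2007) and Strauch (2018), and for the Wasserstein loss on manifolds to Divol et al. (2024). Dimension two is critical. There, Amorino and Gloter (2021) obtain the pointwise minimax rate $(\log T/T)^{1/2}$, and Dexheimer et al. (2022) bound the uniform risk by $O(\log T/\sqrt T)$. We know of no matching lower bound for the uniform risk, and of no exact constant.

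This work answers both questions for diffusions with bounded drift on a known closed surface, with log-density in a Hölder ball of order $s\geq1$. We determine the uniform minimax risk for $\sqrt f$ up to an additive term of the parametric order $T^{-1/2}$. For independent data, the exact constant of Korostelev and Nussbaum (1999) describes the leading term. Here we also obtain the second term, and its coefficient $-3/4$ is the correction that Bramson (1978) discovered for branching Brownian motion. We show moreover that adaptation to $s$, over a bounded range, affects neither term. In Gaussian white noise, by contrast, adaptation costs a constant factor in the uniform risk (Lepski (1992), Tsybakov (1998)).

The link between planar occupation measures and log-correlated fields is well known in probability; see Dembo et al. (2004), Abe (2015) and Dembo et al. (2026). We use the estimates of Acosta (2014) and Ding et al. (2017) for the maxima of such fields. What is new is that no estimator can avoid this maximum, even by a large constant, and that a bandwidth can be selected with the same precision. We do not identify the $O(1)$ term, and we do not prove that the centred deviation converges in law.

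## 2 General framework

Let $(\mathcal M,g)$ be a smooth compact connected surface without boundary, with distance $d$, volume measure $\mu$ and Laplace–Beltrami operator $\Delta$. For a bounded measurable vector field $b$, let $\mathbb P_b$ be the law of the stationary diffusion $(X_t,t\in\mathbb R)$ with generator $\frac12\Delta+b$. Its marginal density with respect to $\mu$ is $f=f_b$. The *Langevin drift* $b=\frac12\nabla\log f$ has marginal density $f$. We observe $(X_t,0\le t\le T)$.

We write $\|\cdot\|$ for the supremum norm and $\ell=\log T$. The norm $\|\cdot\|_{C^s}$, defined through a fixed finite atlas, controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant of the highest ones; thus $C^1$ means Lipschitz. The normalized loss of an estimator is
$$\mathcal L(\hat f)=\sqrt{2\pi T}\,\big\|\sqrt{\hat f_+}-\sqrt f\big\|,\qquad \hat f_+=\max(\hat f,0).$$
The square root stabilizes the variance. We set
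$$m(h)=2\log\frac1h-\frac34\log\log\frac1h,\qquad m_T=\frac{\log T}s-\frac34\log\log T,$$
so that $m(T^{-1/(2s)})=m_T+O(1)$.

### 2.1 The kernel density estimator

Let $\omega_x(z)$ be the volume density at $z$ in normal coordinates centred at $x$. The estimator of Kouadio, Monsan and Yao is
$$f_{T,h}(x)=\frac1T\int_0^TK_{h,x}(X_t)\,dt,\qquad K_{h,x}(z)=\frac{K(d(x,z)/h)}{h^2\,\omega_x(z)}.\tag{1}$$

**Assumptions**

Fix an integer $S\ge2$, numbers $s\in[1,S]$, $L>0$ and $A>1$, and a smooth positive density $f_0$.

**HK:** $K$ is Lipschitz on $\mathbb R_+$ and supported in $[0,1]$. It satisfies $\int_{\mathbb R^2}K(|v|)dv=1$ and $\int_{\mathbb R^2}|v|^{2i}K(|v|)dv=0$ for all integers $i$ with $0<2i<S$.

**Hh:** $T^{-A}\le h\le T^{-1/A}$.

**Hf:** $f$ belongs to the set $\mathcal F$ of densities such that $\|\log(f/f_0)\|_{C^s}\le L$.

**Hb:** $b$ belongs to a uniformly bounded set $\mathcal B$ of drifts whose marginal densities satisfy **Hf**. The set $\mathcal B$ contains the Langevin drift of every $f\in\mathcal F$.

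Non-reversible processes are allowed, and $Th^2\to\infty$ is not required. All statements are for large $T$. The constants $c,C>0$ may change from line to line. They depend on the fixed quantities above and on the bound for the drifts, but not on $T$, $h$ or $b$.

### 2.2 A data-driven bandwidth

Let $h_j=e^{-j}$ for $j\in\mathcal J=\mathbb Z\cap[\ell/(2S),\ell]$, and put $Y_j=\sqrt{2\pi T(f_{T,h_j})_+}$. Let $\nu=2\lceil\ell^{0.9}\rceil$ and cut $[0,T]$ into $2\nu$ equal intervals. Let $f_h^{[1]},\dots,f_h^{[\nu]}$ be the estimators (1) computed on the odd-numbered intervals, and set
$$N_{j,j'}=\int_{\mathcal M}\prod_{i=1}^\nu\sqrt T\big(f^{[i]}_{h_{j'}}-f^{[i]}_{h_j}\big)\,d\mu .$$
A pair $j<j'$ is *accepted* if
$$\|Y_{j'}-Y_j\|\le2\sqrt{j'(j'-j)}+\ell^{0.6}\qquad\text{and}\qquad N_{j,j'}\le2^\nu.\tag{2}$$
Let $\hat\jmath$ be the smallest $j\in\mathcal J$ such that $(j,j')$ is accepted for all $j'>j$ in $\mathcal J$, and let $\hat h=h_{\hat\jmath}$.

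This is a rule of Lepski's type. The second test estimates an even power of a norm of the bias, in the spirit of Lepski et al. (1999). The rule uses neither $s$, $L$, $f_0$ nor the bound on the drift. Its exponents are chosen for the proof and are not tuned for small samples.

## 3 Uniform convergence results

### 3.1 Maximal deviation of the kernel estimator

**Theorem 3.1.** Under **HK**, **Hh**, **Hf** and **Hb**,
$$\sup_{b\in\mathcal B}\mathbb E_b\big|\mathcal L(f_{T,h})-m(h)\big|\le C\big(1+\sqrt T\,h^s\big).$$

If the errors in the roughly $h^{-2}$ cells of size $h$ were independent, the coefficient $3/4$ would be replaced by $1/4$.

### 3.2 Minimax risk

**Theorem 3.2.** Under **Hf** and **Hb**, for every estimator $\hat f$ there is a Langevin drift $b\in\mathcal B$ such that
$$\mathbb E_b\big(m_T-\mathcal L(\hat f)\big)_+\le C,\tag{3}$$
where $C$ does not depend on $\hat f$. Consequently,
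$$\inf_{\hat f}\sup_{b\in\mathcal B}\mathbb E_b\big\|\sqrt{\hat f_+}-\sqrt{f}\big\|=\frac1{\sqrt{2\pi T}}\Big(\frac{\log T}s-\frac34\log\log T+O(1)\Big).\tag{4}$$
Under **HK**, this expansion is attained by $f_{T,h}$ with $h=T^{-1/(2s)}$.

Since $L$ may be arbitrarily small, (4) holds in every Hölder ball around a smooth positive density.

### 3.3 Adaptation

**Theorem 3.3.** Under **HK**, for every $s\in[1,S]$ and every class satisfying **Hf** and **Hb**,
$$\sup_{b\in\mathcal B}\mathbb E_b\big(\mathcal L(f_{T,\hat h})-m_T\big)_+\le C .$$
Thus the single estimator $f_{T,\hat h}$ attains (4) on all these classes.

### 3.4 Confidence bands

We calibrate the band by batch means. Fix integers $1\le q<k$ and an orthogonal matrix $(e_{ri})_{0\le r<k,\,1\le i\le k}$ with $e_{0i}=k^{-1/2}$. Cut $[0,T]$ into $k$ equal intervals, and let $f_h^{(i)}$ be the estimator (1) on the $i$-th one. Let $\hat w$ be the $q$-th largest of
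$$W_r=\bigg\|\frac{k^{-1/2}\sum_ie_{ri}f_h^{(i)}}{2\sqrt{f_{T,h}\vee T^{-1}}}\bigg\|,\qquad 1\le r<k .$$

**Theorem 3.4.** Assume **HK**, **Hf** and **Hb**.

1. Let $h=\varepsilon_TT^{-1/(2s)}$ with $1/\ell\le\varepsilon_T\le1$. Uniformly in $b\in\mathcal B$,
$$\Big|\mathbb P_b\Big(\big\|\sqrt{(f_{T,h})_+}-\sqrt f\big\|\le\hat w\Big)-\Big(1-\frac qk\Big)\Big|\le C\varepsilon_T^s+o(1),$$
and $\sqrt{2\pi T}\,\hat w=m_T+2\log(1/\varepsilon_T)+O_p(1)$.
2. Let $0\le f_-\le f^+$ be any band that contains $f$ with probability at least $1-\alpha$ for all $b\in\mathcal B$. Put $w=\frac12\|\sqrt{f^+}-\sqrt{f_-}\|$. There is $b\in\mathcal B$ such that, for all $t>0$,
$$\mathbb P_b\big(\sqrt{2\pi T}\,w\ge m_T-t\big)\ge1-\alpha-C/t .$$

Taking $q/k<\alpha$ and a small constant $\varepsilon_T$ gives a band of level $1-\alpha$ whose width is optimal up to $O_p(T^{-1/2})$. Letting $\varepsilon_T\to0$ gives the exact asymptotic level $1-q/k$.

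## 4 Proofs

### 4.1 Gaussian tools

We use Dudley's entropy bound, the Gaussian concentration inequality and the Sudakov–Fernique inequality (see Adler and Taylor (2007)). We also use the following three results.

**(G1)** (Acosta (2014), Theorem 1.1.) Let $G$ be a centred Gaussian field on $[0,1]^2$ such that $|\mathrm{Cov}(G(x),G(y))+\log(|x-y|\vee h)|\le C_0$, and $\mathbb E(G(x)-G(y))^2\le C_0|x-y|/h$ when $|x-y|\le h$. Then, for small $h$,
$$\mathbb P(|\max G-m(h)|\ge t)\le Ce^{-ct},\qquad t\geq0.$$

**(G2)** (Ding et al. (2017), Proposition 1.1 and Theorem 1.2.) Let $\varphi$ be a centred Gaussian field on $V_N=\{0,\dots,N-1\}^2$ such that $|\mathrm{Cov}(\varphi_u,\varphi_v)-\log N+\log(|u-v|\vee1)|\le C_0$. Then $|\mathbb E\max\varphi-m(1/N)|\le C$. Moreover, for $E\subset V_N$, $z\ge1$ and $y\ge0$,
$$\mathbb P\Big(\max_E\varphi\ge m(1/N)+z-y\Big)\le C(|E|/N^2)^{1/2}ze^{-2(z-y)}.$$

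In (G1) and (G2) the constants depend only on $C_0$.

**(G3)** (Nazarov's inequality; Chernozhukov et al. (2017), Lemma A.1.) For a centred Gaussian vector in $\mathbb R^n$, $n\geq 2$, with variances at least $\sigma^2$, the maximal coordinate falls in a given interval of length $\delta$ with probability at most $C\delta\sqrt{\log n}/\sigma$.

**Lemma 4.1.** Let $\varphi$ be as in (G2), and let $B$ be an independent field with $\max_v\mathbb Ee^{6|B_v|}\le C_1$. Then $\mathbb E(\max(\varphi+B)-m(1/N))_+\le C$.

*Proof.* The set $E_i=\{v:i-1\le|B_v|<i\}$ satisfies $\mathbb E|E_i|\le C_1N^2e^{-6(i-1)}$. Apply (G2) conditionally on $B$, and then Jensen's inequality. For $z\ge1$ this gives
$$\mathbb P\big(\max(\varphi+B)\ge m(1/N)+z\big)\le C\sum_{i\ge1}e^{-3i}ze^{-2(z-i)}\le Cze^{-2z}.\qquad\square$$

### 4.2 Estimates for the process

Let $P_t$ be the semigroup, $p_t$ its density, and $p_t^0$ the density for $b=0$. Write $\bar\phi=\phi-\int\phi f\,d\mu$. Under **Hf**, $f$ is Lipschitz and bounded away from zero, uniformly over the class.

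**Lemma 4.2.** We have
$$|p_t-p^0_t|\le Ct^{-1/2}\quad(0<t\le1),\qquad|p_t(z,z')-f(z')|\le Ce^{-ct}\quad(t\ge1).\tag{5}$$
For $\tau\ge1$ and bounded functions $\phi,\phi'$,
$$\frac1\tau\mathrm{Cov}\Big(\int_0^\tau\phi(X_t)dt,\int_0^\tau\phi'(X_t)dt\Big)=\iint\phi(z)\phi'(z')\Gamma_\tau(z,z')\,d\mu\,d\mu,$$
where
$$\Gamma_\tau(z,z')=\frac{f(z)+f(z')}\pi\log\frac1{d(z,z')}+O(1).\tag{6}$$

*Proof.* For $t\le1$, the classical heat kernel bounds give $p^0_t\le C/t$ and $|\nabla p^0_t|\le Ct^{-3/2}$. The $L^1$ norm of $\nabla p_t^0$ in either variable is at most $Ct^{-1/2}$. Iterate Duhamel's formula
$$p_t(z,z')=p^0_t(z,z')+\int_0^t\!\!\int p_u(z,y)\,b(y)\cdot\nabla_yp^0_{t-u}(y,z')\,d\mu(y)\,du .$$
By induction, splitting the time integral at $t/2$, the $n$-th term has $L^1(d\mu(z'))$ norm at most $C^{n+1}t^{n/2}$ and supremum at most $C^{n+1}t^{n/2-1}$. This proves the first bound for $t\le t_0$, with $t_0$ small. On $[t_0,1]$ both kernels are bounded.

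Girsanov's formula and the Cauchy–Schwarz inequality give $P_1(z,E)\ge c\,(\int_Ep^0_1(z,\cdot)d\mu)^2\ge c\mu(E)^2$. Take $E=\{p_1(z,\cdot)\le p_1(z',\cdot)\}$. The overlap of $P_1(z,\cdot)$ and $P_1(z',\cdot)$ equals $P_1(z,E)+P_1(z',E^c)\ge c$. So $P_1$ contracts the total variation distance, and the second bound follows because $p_1\le C$.

Finally,
$$\Gamma_\tau(z,z')=\int_0^\tau\Big(1-\frac t\tau\Big)\big\{f(z)p_t(z,z')+f(z')p_t(z',z)-2f(z)f(z')\big\}dt .$$
Now (6) follows from (5) and the classical estimate $\int_0^1p^0_t(z,z')dt=\pi^{-1}\log(1/d(z,z'))+O(1)$. $\square$

**Lemma 4.3.** Fix $a>0$. Let $\Phi$ be a family of at most $T^a$ functions with $\int|\phi|d\mu\le a$ and $\|\phi\|\le T^a$. Let $\mathcal T$ be a Borel set of times meeting at most $n$ of the intervals $[i,i+1)$, $i\in\mathbb Z$. Then
$$\Big\|\max_{\phi\in\Phi}\Big|\int_{\mathcal T}\bar\phi(X_t)dt\Big|\,\Big\|_{L^\ell(\mathbb P_b)}\le C\ell^3\sqrt n .$$

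*Proof.* From any starting point, the mean of $\int_0^1|\phi(X_t)|dt$ is at most $\int_0^1\min(T^a,C/t)dt\le C\ell$. By the Markov property, its moment of integer order $r$ is at most $r!(C\ell)^r$. Hence $V_i=\int_{\mathcal T\cap[i,i+1)}\bar\phi(X_t)dt$ has $L^\ell$ norm at most $C\ell^2$.

Let $\mathbb E_i$ denote conditioning on the past up to time $i$, and write $V_i=\sum_{u\ge0}(\mathbb E_{i+1-u}-\mathbb E_{i-u})V_i$. By (5), the $u$-th term has $L^\ell$ norm at most $C\ell^2e^{-cu}$. For fixed $u$, these terms are martingale differences in $i$. Burkholder's inequality, whose constant is at most $\ell$, gives the bound for one function. The maximum costs a factor $|\Phi|^{1/\ell}\le e^a$. $\square$

### 4.3 Gaussian approximation

Let $\bar f_h=\mathbb E_bf_{T,h}$. In a local orthonormal frame, $\bar f_h(x)=\int K(|v|)f(\exp_x(hv))dv$. Apply Taylor's formula in $v$ to $f(\exp_xv)$ and to its derivative in $x$. By **HK**,
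$$\|\bar f_h-f\|\le Ch^s,\qquad\mathrm{Lip}(\bar f_h-f)\le Ch^{s-1}.\tag{7}$$
We also have $\int K_{h,x}d\mu=1$, $\|K_{h,x}\|\le Ch^{-2}$ and $\|K_{h,x}-K_{h,y}\|\le Ch^{-3}d(x,y)$. Put
$$\phi_{h,x}=\sqrt{\frac\pi{2f(x)}}\,K_{h,x},\qquad Z_h(x)=\frac1{\sqrt T}\int_0^T\bar\phi_{h,x}(X_t)dt .$$
For a fixed $k\geq1$ and the matrix of Section 3.4, define
$$Z_{h,r}(x)=\sqrt{\frac kT}\sum_{i=1}^ke_{ri}\int_{(i-1)T/k}^{iT/k}\bar\phi_{h,x}(X_t)dt,$$
so that $Z_{h,0}=Z_h$. Let $\tau=\sqrt T$. Let $G_h(x)$ be a centred Gaussian field, indexed by $(h,x)$, with the covariance of $\tau^{-1/2}\int_0^\tau\bar\phi_{h,x}(X_t)dt$.

**Lemma 4.4.** Let $h$ and $h'$ satisfy **Hh**.

(a) We have
$$\big|\mathrm{Cov}(G_h(x),G_{h'}(y))+\log(d(x,y)\vee h\vee h')\big|\le C,\qquad\mathbb E(G_h(x)-G_h(y))^2\le C\frac{d(x,y)^2}{h^2}.$$

(b) Let $\xi_r=Z_{h,r}$ and let $\gamma_0,\dots,\gamma_{k-1}$ be independent copies of $G_h$. Alternatively, let $\xi_r=Z_{h',r}-Z_{h,r}$ and let the $\gamma_r$ be independent copies of $G_{h'}-G_h$. For every set $E\subset\mathcal M$, bounded deterministic function $B$ and real numbers $t_r$,
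$$\mathbb P\Big(\sup_E|\xi_r+B|\le t_r\ \ \forall r\Big)\le\mathbb P\Big(\sup_E|\gamma_r+B|\le t_r+T^{-c}\ \ \forall r\Big)+T^{-c}.$$
The same holds with $\xi$ and $\gamma$ exchanged.

(c) We have $\mathbb E\|Z_{h,r}\|^4\le C\ell^{12}$ and $\mathbb P(|\,\|Z_{h,r}\|-m(h)|>t)\le Ce^{-ct}+T^{-c}$ for $t\geq0$.

*Proof.* (a) Put $\varrho=d(x,y)\vee h\vee h'$. Suppose that $d(x,z)\le2h$ and $d(y,z')\le2h'$. Since $f$ is Lipschitz, (6) gives
$$\Gamma_\tau(z,z')=\frac2\pi\sqrt{f(x)f(y)}\log\frac1\varrho+O\Big(1+\Big|\log\frac{d(z,z')}\varrho\Big|\Big).\tag{8}$$
The error has bounded integral against $|K_{h,x}|\otimes|K_{h',y}|$. Indeed, if $d(x,y)\ge3(h\vee h')$, then $d(z,z')$ is comparable to $\varrho$. Otherwise, integrate first against the kernel with the larger bandwidth. This proves the first bound, which implies the second when $d(x,y)\ge h$.

Let $d(x,y)<h$. The function $K_{h,x}-K_{h,y}$ has integral zero, is supported in the ball of centre $x$ and radius $2h$, and is bounded by $Ch^{-3}d(x,y)$. The main term of (8) therefore cancels, and this function contributes a variance $O(d(x,y)^2/h^2)$. The variation of $f^{-1/2}$ contributes $O(d(x,y)^2\log(1/h))$, which is smaller.

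(b) Replace each point by the nearest point of a net of mesh $T^{-3A-1}$ and polynomial cardinality. This changes $\xi_r$ by at most $CT^{-1/2}$. By (a) and Dudley's bound, it changes $\gamma_r$ by at most $CT^{-1/2}$ in expected supremum norm. The events then take the form $\{\max_{u\le P}(z_u-a_u)\le0\}$, where the $z_u$ are signed values of the fields, the $a_u$ are deterministic, and $\log P\le C\ell$.

In each of the $k$ time intervals, place $n=\lfloor T/(k(\tau+\ell^2))\rfloor$ blocks of length $\tau$, each followed by a gap of length $\ell^2$. Discard the times outside the blocks and replace the factor $\sqrt{k/T}$ by $(n\tau)^{-1/2}$. By Lemma 4.3, this changes the vector $z$ by $O(\ell^4T^{-1/4})$ in expected supremum norm. By (5), the joint law of the blocks is within $Cne^{-c\ell^2}$ of the product law in total variation.

Under the product law, $z=n^{-1/2}\sum_{i\le n}V_i$, where the $V_i$ are centred and i.i.d. By the orthogonality of $(e_{ri})$, they have the covariance of the Gaussian vector. By Lemma 4.3, $\mathbb E\|V_i\|^3\le C\ell^9$, and the same holds for their Gaussian counterparts.

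We now use Lindeberg's method with a smooth maximum, as in Chernozhukov et al. (2013). Let $\delta=T^{-1/20}$ and $\beta=\delta^{-1}\log P$. The function $F(z)=\beta^{-1}\log\sum_ue^{\beta(z_u-a_u)}$ exceeds the maximum by at most $\delta$. Compose it with a smooth step that falls from $1$ to $0$ on $[\delta,2\delta]$. The third derivative of the composition in a direction $v$ is at most $C\delta^{-3}\ell^2\|v\|^3$. Replacing the $V_i$ one at a time by Gaussian vectors costs at most $C\delta^{-3}\ell^{11}n^{-1/2}\le T^{-c}$. The argument is symmetric in $\xi$ and $\gamma$.

(c) The moment bound follows from Lemma 4.3 on the net. Cover $\mathcal M$ by finitely many bi-Lipschitz images of $[0,1]^2$, and apply (G1) to $\pm G_h$ on each of them. This gives
$$\mathbb P\big(\big|\,\|G_h\|-m(h)\big|>t\big)\le Ce^{-ct}.\tag{9}$$
Part (b) transfers this bound to $Z_{h,r}$. $\square$

### 4.4 Proof of Theorem 3.1

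For $a_0\ge c$ and all real $a$, we have $\sqrt{a_+}=\sqrt{a_0}+(a-a_0)/(2\sqrt{a_0})+O((a-a_0)^2)$. Take $a=f_{T,h}(x)$ and $a_0=\bar f_h(x)$. With (7), this gives
$$\sqrt{2\pi T(f_{T,h})_+}=\sqrt{2\pi T\bar f_h}+Z_h+R_h,\qquad\|R_h\|\le C\big(h\|Z_h\|+T^{-1/2}\|Z_h\|^2\big).\tag{10}$$
By Lemma 4.4(c), $\mathbb E\|R_h\|^2\le T^{-c}$. Moreover,
$$\big|\mathcal L(f_{T,h})-\|Z_h\|\big|\le C\sqrt Th^s+\|R_h\|.\tag{11}$$
Integrate the tail bound of Lemma 4.4(c) up to a small power of $T$, and use the moment bound beyond it. We obtain, for $u\ge0$,
$$\mathbb E\big(\big|\,\|Z_h\|-m(h)\big|-u\big)_+\le Ce^{-cu}+T^{-c}.\tag{12}$$
The case $u=0$ and (11) prove the theorem. $\square$

### 4.5 Proof of Theorem 3.2

The upper bound in (4) follows from Theorem 3.1, and the lower bound follows from (3). We prove (3).

A Gaussian prior would leave the Hölder ball on the finest scales, and discarding these scales would lose a multiple of $\log\log T$. We therefore use a bounded prior, and show that it loses only a constant at the location of the maximum.

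**Step 1: a frame.** Take an isothermal chart whose image contains $[0,1]^2$. In this chart, $|\nabla u|^2d\mu$ equals its Euclidean counterpart. Let $\chi$ be smooth and supported in $(0,1)^2$, with $0\le\chi\le1$ and $\chi=1$ on $[\frac14,\frac34]^2$. Put $\tilde\chi=\chi/\sqrt{f_0}$. For a smooth function $w$ on the torus $\mathbb R^2/\mathbb Z^2$, integration by parts gives
$$\int|\nabla(\tilde\chi w)|^2f_0\,d\mu=\int\chi^2|\nabla w|^2dx-\int w^2\tilde\chi\,\mathrm{div}(f_0\nabla\tilde\chi)\,dx\le\|w\|_*^2.\tag{13}$$
Here $\|w\|_*^2=\int(|\nabla w|^2+M_0w^2)dx$, for a suitable constant $M_0\geq1$.

Let $\rho$ be smooth and supported in $[\frac12,2]$, with $\sum_{j\in\mathbb Z}\rho(2^{-j}r)^2=1$ for $r>0$. Then $\int\rho(r)^2dr/r=\log2$. Let $N=2^J$ be the largest power of $2$ not exceeding $c_0T^{1/(2s)}$, where $c_0\le1$ is a small constant. For $\lambda=(j,z)$, with $1\le j\le J$ and $z\in(2^{-j-3}\mathbb Z/\mathbb Z)^2$, define
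$$\psi_\lambda(x)=\sqrt{2\pi}\,2^{-j-3}\sum_{n\in\mathbb Z^2}\frac{\rho(2^{-j}|n|)}{\sqrt{M_0+4\pi^2|n|^2}}\,e^{2\pi\mathrm i\,n\cdot(x-z)},\qquad w_\theta=\sum_\lambda\theta_\lambda\psi_\lambda .$$
These functions are real. Poisson summation gives $|\nabla^r\psi_{j,z}(x)|\le C_r2^{jr}(1+2^j|x-z|)^{-3}$, and hence
$$\sum_z|\nabla^r\psi_{j,z}(x)|\le C_r2^{jr}.\tag{14}$$
The frequencies used at level $j$ are distinct modulo $2^{j+3}$. Parseval's identity on the grid therefore gives $\sum_\lambda\langle\psi_\lambda,w\rangle_*^2\le2\pi\|w\|_*^2$. By duality,
$$\|w_\theta\|_*^2\le2\pi|\theta|^2,\tag{15}$$
where $|\theta|$ is the Euclidean norm. For the same reason,
$$\sum_z\psi_{j,z}(x)\psi_{j,z}(y)=c_j(x-y),\qquad c_j(x)=2\pi\sum_n\frac{\rho(2^{-j}|n|)^2}{M_0+4\pi^2|n|^2}e^{2\pi\mathrm i\,n\cdot x}.$$
We have $c_j(0)=\log2+O(2^{-j})$, $|c_j(x)-c_j(0)|\le C2^j|x|$ and $|c_j(x)|\le C(1+2^j|x|)^{-1}$. Summing over $j$ gives $\sum_{j\le J}c_j(x)=-\log(|x|\vee N^{-1})+O(1)$.

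Let $x_v=(\frac14,\frac14)+v/(2N)$ for $v\in V_N$. If $\xi$ is a standard Gaussian vector, the field $\varphi_v=w_\xi(x_v)$ thus satisfies the hypothesis of (G2). So does the field obtained by omitting any one level, with a constant independent of that level.

**Step 2: the prior.** Let the $\theta_{j,z}$ be independent and uniform on $[-a_j,a_j]$, where $a_j=(J-j+1)^2$. Put
$$\kappa=\sqrt{\frac{1-1/\ell}{2\pi T}},\qquad u_\theta=\kappa\tilde\chi w_\theta,\qquad f_\theta=\frac{f_0e^{2u_\theta}}{\int f_0e^{2u_\theta}d\mu}.$$
By (14), $\|u_\theta\|\le C\ell^3/\sqrt T$ and $\|u_\theta\|_{C^s}\le C\kappa\sum_ja_j2^{js}\le Cc_0^s$. So $f_\theta\in\mathcal F$ if $c_0$ is small. Its Langevin drift is $\frac12\nabla\log f_0+\nabla u_\theta$.

Expanding the exponential, we get
$$\sqrt{f_\theta(x_v)}=\sqrt{f_0(x_v)}+\kappa(\Lambda\theta)_v+O(\ell^6/T),$$
where
$$(\Lambda\theta)_v=w_\theta(x_v)-\sqrt{f_0(x_v)}\,\varpi(\theta),\qquad\varpi(\theta)=\int\chi\sqrt{f_0}\,w_\theta\,d\mu .$$
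The linear form $\varpi$ satisfies $|\varpi(\theta)|\le C|\theta|$, by (15).

Given $\hat f$, set $\hat z_v=(\sqrt{\hat f_+(x_v)}-\sqrt{f_0(x_v)})/\kappa$. Then $\mathcal L(\hat f)\ge(1-1/\ell)\|\hat z-\Lambda\theta\|-1$. Write $m=m(1/N)$, so that $m=m_T+O(1)$ and $m\le C\ell$. It suffices to prove, on average over the prior, that
$$\mathbb E\big(m-\|\hat z-\Lambda\theta\|\big)_+\le C.\tag{16}$$
The integrand is at most $C\ell$, so we may change the model by $T^{-c}$ in total variation.

**Step 3: reduction to Gaussian observations.** Let $I_t$ be the matrix of the quadratic form $\vartheta\mapsto\int_0^t|\nabla u_\vartheta(X_r)|^2dr$. We claim that $\|I_T\|_{\rm op}<1$ with probability at least $1-T^{-c}$, for every $\theta$ in the support of the prior.

Divide $[0,1]^2$ into squares $Q$ of side $1/\lceil T^2\rceil$, and apply Lemma 4.3 to the functions $1_Q/\mu(Q)$. With probability at least $1-T^{-c}$, every $Q$ is occupied for a time at most $(1+CT^{-1/4})T\int_Qf_0\,d\mu$. For $|\vartheta|=1$, (14) bounds the oscillation of $|\nabla u_\vartheta|^2$ on $Q$ by $C\kappa^2N^3T^{-2}\le CT^{-3/2}$. By (13) and (15),
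$$\vartheta^\top I_T\vartheta\le(1+CT^{-1/4})(1-1/\ell+CT^{-1/2})<1 .$$
This proves the claim.

We now enlarge the experiment by a device of Dalalyan and Reiß (2007). Start the process from $f_0$ instead of $f_\theta$, and stop it at $\sigma=T\wedge\inf\{t:\|I_t\|_{\rm op}\ge1\}$. Set $\hat z=0$ if $\sigma<T$. These changes have probability at most $T^{-c}$.

By Girsanov's theorem, the likelihood ratio with respect to $\theta=0$ is $\exp(\theta\cdot U-\frac12\theta^\top I_\sigma\theta)$, for a statistic $U$. Give the statistician one more observation $Y'$, with conditional law $\mathcal N((\mathrm{Id}-I_\sigma)^{1/2}\theta,\mathrm{Id})$. The likelihood ratio becomes
$$\exp\big(\theta\cdot Y-\tfrac12|\theta|^2\big),\qquad Y=U+(\mathrm{Id}-I_\sigma)^{1/2}Y'.$$
It has mean one under $\theta=0$, for every real vector $\theta$. Hence $Y$ is standard Gaussian under $\theta=0$, and $Y=\theta+\xi$ in general, with $\xi$ standard Gaussian and independent of $\theta$. Since $Y$ is sufficient, $\hat z$ and $\theta$ are conditionally independent given $Y$.

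**Step 4: the symmetric part of the posterior.** For $\lambda=(j,z)$, put
$$\eta_\lambda=1\{|\theta_\lambda+2\xi_\lambda|\le a_j\},\qquad\zeta_\lambda=\eta_\lambda\xi_\lambda .$$
Given the data, the $\xi_\lambda$ are independent standard Gaussian variables conditioned on $|Y_\lambda-\xi_\lambda|\le a_j$. On this range, $\eta_\lambda=1$ means $|\xi_\lambda|\le a_j-|Y_\lambda|$.

Condition further on $\eta$ and on $\xi-\zeta$. Then $\zeta$ has a symmetric log-concave law $\Pi$, and $\hat z-\Lambda\theta=z'+\Lambda\zeta$ with $z'$ fixed. We argue as in Anderson (1955). The set $E=\{\zeta:\|z'+\Lambda\zeta\|\le t\}$ is convex, and $\frac12(E-E)\subset\{\|\Lambda\zeta\|\le t\}$. Log-concavity gives $\Pi(\frac12(E-E))\ge\sqrt{\Pi(E)\Pi(-E)}=\Pi(E)$. Therefore
$$\mathbb E\big(m-\|\hat z-\Lambda\theta\|\big)_+\le\mathbb E\big(m-\|\Lambda\zeta\|\big)_+.\tag{17}$$

**Step 5: the loss at the maximum.** Let $v^*$ maximize $\varphi_v=w_\xi(x_v)$. Then
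$$\|\Lambda\zeta\|\ge\max\varphi-\sum_\lambda(1-\eta_\lambda)|\xi_\lambda||\psi_\lambda(x_{v^*})|-C|\varpi(\zeta)|.\tag{18}$$
By (G2), $\mathbb E(m-\max\varphi)_+\le C$. The $\zeta_\lambda$ are independent and symmetric, with variances at most $1$, so $\mathbb E\varpi(\zeta)^2\le C$.

Next, $\mathbb P(\eta_\lambda=0\mid\xi)\le|\xi_\lambda|/a_j$, and $v^*$ is a function of $\xi$. The sum in (18) therefore has mean at most
$$\sum_ja_j^{-1}\,\mathbb EH_j(v^*),\qquad H_j(v)=\sum_z\xi_{j,z}^2|\psi_{j,z}(x_v)|.$$
Let $\varphi^j$ be the contribution of level $j$ to $\varphi$, and put $B=\varphi^j+\epsilon H_j$. For a small constant $\epsilon$, (14) and Jensen's inequality give $\mathbb Ee^{6|B_v|}\le C$. The field $B$ is independent of $\varphi-\varphi^j$. By Lemma 4.1,
$$\mathbb E\max\varphi+\epsilon\,\mathbb EH_j(v^*)\le\mathbb E\max\big((\varphi-\varphi^j)+B\big)\le m+C .$$
Since $\mathbb E\max\varphi\ge m-C$, we obtain $\mathbb EH_j(v^*)\le C$ for every $j$. As $\sum_ja_j^{-1}\le2$, (17) and (18) give (16). $\square$

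### 4.6 Proof of Theorem 3.3

We write $Z_j$, $G_j$ and $\bar f_j$ for the objects with bandwidth $h_j$. We set $y_j=\sqrt{2\pi T\bar f_j}$ and $\beta_{j,j'}=\sqrt T(\bar f_{j'}-\bar f_j)$. Note that $|y_{j'}-y_j|$ and $|\beta_{j,j'}|$ are comparable.

An event is *very likely* if its complement has probability $O(\ell^{-a})$ for every $a$, uniformly in $b$ and in the indices. By (10), it is very likely that $\|Y_j-y_j-Z_j\|\le1$ for all $j\in\mathcal J$. Lemma 4.4(b) transfers to $Z$ the bounds that we prove for $G$.

**Step 1: the second test.** We show that if $\|\beta_{j,j'}\|\le\ell$, then very likely
$$\Big|N_{j,j'}-\int\beta_{j,j'}^\nu\,d\mu\Big|\le1.\tag{19}$$
By (5), we may treat the $\nu$ pieces of the path as independent. Then $N_{j,j'}$ has mean $\int\beta_{j,j'}^\nu d\mu$.

Fix all the pieces but one, and let $W(x)$ be the product of the corresponding $\nu-1$ factors. Then $N_{j,j'}$ is $\sqrt T$ times the time average, over the remaining piece, of
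$$\phi(z)=\int W(x)\big(K_{h_{j'},x}(z)-K_{h_j,x}(z)\big)d\mu(x).$$
Its conditional variance is at most $4\nu\int_0^\infty|\int\phi\,fP_t\bar\phi\,d\mu|\,dt$.

Integration along geodesics shows that $x\mapsto\int K_{h,x}v\,d\mu-v(x)$ has $L^2$ norm at most $Ch\|\nabla v\|_2$. Hence
$$\Big|\int\phi\,fP_t\bar\phi\,d\mu\Big|\le Ch_j\|W\|_2\,\|P_t\bar\phi\|_{H^1}.$$
The energy identity $\frac d{dt}\int(P_t\bar\phi)^2f\,d\mu=-\int|\nabla P_t\bar\phi|^2f\,d\mu$ and (5) give $\int_i^{i+1}\|P_t\bar\phi\|_{H^1}^2dt\le Ce^{-ci}\|\phi\|_2^2$. Also $\|\phi\|_2\le C\|W\|_2$. The conditional variance is thus at most $C\nu h_j\|W\|_2^2$.

By (6), each factor of $W(x)$ has second moment at most $\ell^2+C\nu\ell\le\ell^3$. The Efron–Stein inequality gives $\mathrm{Var}\,N_{j,j'}\le C\nu^2h_j\ell^{3\nu}\le T^{-c}$, because $\nu\log\ell=o(\ell)$. This proves (19).

**Step 2: the selected bandwidth is not too small.** Let $J=\lceil\ell/(2s)\rceil+C_0\in\mathcal J$, where the integer $C_0$ is chosen by (7) so that $\sqrt T\|\bar f_j-f\|\le\frac12$ for all $j\ge J$. Then $m(h_J)=m_T+O(1)$.

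By Lemma 4.4(a) and Dudley's bound,
$$\mathbb E\sup_{d(x,y)\le h_j}|G_j(x)-G_j(y)|\le C\sqrt\ell.\tag{20}$$
For $j'>J$, the field $G_{j'}-G_J$ has variance at most $j'-J+C$. Using an $h_{j'}$-net of cardinality at most $Ce^{2j'}$ and (20), we get
$$\mathbb E\|G_{j'}-G_J\|\le2\sqrt{j'(j'-J)}+C\sqrt\ell .$$
By Gaussian concentration, an excess of $\ell^{0.6}/2$ has probability at most $\exp(-c\ell^{0.2})$. Since $\|\beta_{J,j'}\|\le1$, this bound and (19) show that $(J,j')$ is very likely accepted. So $\hat\jmath\le J$ is very likely.

**Step 3: what the first test detects.** Fix $j<J$ in $\mathcal J$, and put $D=J-j$ and $B=y_J-y_j$. Very likely,
$$\big\|Y_j-\sqrt{2\pi Tf}-(Z_j-B)\big\|\le C,\qquad\big\|Y_J-Y_j-(B+Z_J-Z_j)\big\|\le C.\tag{21}$$
Partition $\mathcal M$ into the Voronoi cells of a maximal $h_j$-separated set. There are $n\le Ce^{2j}$ cells. Let $b_1\ge\dots\ge b_n$ be the suprema of $|B|$ on these cells.

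Fix $i\le n$. In the first $i$ cells we can find at least $\max(1,ci)$ points that are $h_j$-separated and at which $|B|\ge b_i-1$, with a common sign. By Lemma 4.4(a), the increments of $G_J-G_j$ between these points have variance at least $2(D-C)$. The Sudakov–Fernique inequality gives
$$\mathbb E\|B+G_J-G_j\|\ge b_i+\sqrt{2D\log i}-C\sqrt\ell .$$
By concentration and (21), the pair $(j,J)$ is therefore very likely rejected, unless
$$b_i\le2\sqrt{JD}-\sqrt{2D\log i}+3\ell^{0.6}\qquad\text{for all }i\le n.\tag{22}$$
This is a deterministic condition, and we assume it in the next two steps.

We also need an upper bound. Let $x_1,\dots,x_{n'}$ be deterministic points, with $n'\le Ce^{2j}$. The probability that $|G_j(x_i)|>\sqrt{2j\log i}+\ell^{0.6}$ is at most $Ci^{-1}\exp(-c\ell^{0.2})$. Combining a union bound with (20) and concentration, we find that very likely
$$|G_j(x)|\le\sqrt{2j\log i}+2\ell^{0.6}\qquad\text{whenever }i\le n'\text{ and }d(x,x_i)\le h_j.\tag{23}$$

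**Step 4: the case $D\ge\ell^{0.7}$.** Apply (23) to the centres of the ordered cells. By (21) and (22), very likely
$$\mathcal L(f_{T,h_j})\le\max_{0\le t\le2\sqrt j}\big\{2\sqrt{JD}+t(\sqrt j-\sqrt D)\big\}+C\ell^{0.6}.$$
The expression in braces is affine in $t$. At $t=0$ it is $2\sqrt{JD}\le2J-j$. At $t=2\sqrt j$ it is
$$2j+\frac{2D\sqrt D}{\sqrt J+\sqrt j}\le2J-cD,$$
because $D\le J$ and $j\ge cJ$. Thus $\mathcal L(f_{T,h_j})\le2J-c\ell^{0.7}\le m(h_J)$.

**Step 5: the case $D<\ell^{0.7}$.** By (22), $\|B\|\le C\ell^{0.85}$, so (19) applies to $\beta=\beta_{j,J}$. If $\int\beta^\nu d\mu>2^\nu+1$, then $(j,J)$ is very likely rejected. Otherwise $\mu\{|\beta|>4\}\le2^{1-\nu}$.

By (7), $\mathrm{Lip}(\beta)\le Ce^{sD}/h_j$. So each point of $E=\{|\beta|>5\}$ is the centre of a ball of radius $ch_je^{-sD}$ contained in $\{|\beta|>4\}$. It follows that a maximal $h_j$-separated subset of $E$ has at most $C2^{-\nu}e^{2j+2sD}\le e^{2j-\nu/2}$ points. By (23), very likely
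$$\sup_E|Z_j-B|\le2j-\nu/4+C\ell^{0.85}\le m(h_J).$$
Outside $E$ we have $|B|\le C$. By (21), $\mathcal L(f_{T,h_j})\le\max(m(h_J),\|Z_j\|)+C$.

**Step 6: conclusion.** If $\hat\jmath=j<J$, then $(j,J)$ was accepted. Steps 2 to 5, with (11) for $j=J$, show that very likely
$$\mathcal L(f_{T,\hat h})\le m(h_J)+C+\sum_{j\in\mathcal J,\,j\le J}\big(\|Z_j\|-m(h_J)\big)_+ .$$
Since $m(h_J)-m(h_j)\ge J-j$, the sum has bounded expectation by (12).

On the exceptional event, (2) still gives $\mathcal L(f_{T,\hat h})\le\max_{j\in\mathcal J,\,j\ge J}\mathcal L(f_{T,h_j})+C\ell$. By (11) and Lemma 4.4(c), the second moment of this bound is at most a power of $\ell$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$. $\square$

### 4.7 Proof of Theorem 3.4

For $r\ge1$ we have $\sum_ie_{ri}=0$, so
$$\sqrt{2\pi T}\,W_r=\big\|Z_{h,r}\sqrt{f/(f_{T,h}\vee T^{-1})}\big\|=\|Z_{h,r}\|+o_p(1),$$
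by (7) and Lemma 4.4(c). This gives the expansion of $\hat w$. By (11),
$$\big|\mathcal L(f_{T,h})-\|Z_{h,0}\|\big|\le C\varepsilon_T^s+o_p(1).$$

The variances of $G_h$ are at least $c\ell$, and the net used in Lemma 4.4 has log-cardinality at most $C\ell$. Apply (G3) to $(G_h,-G_h)$ on that net. It shows that $\|G_h\|$ falls in any interval of length $\delta$ with probability at most $C\delta+o(1)$.

Take any sequence $T\to\infty$ and any drifts $b_T\in\mathcal B$. By (9), along a subsequence $\varepsilon_T\to\varepsilon$ and $\|G_h\|-m(h)$ converges in law. The limit has a density bounded by $C$. By Lemma 4.4(b), the vector $(\|Z_{h,r}\|-m(h))_{0\le r<k}$ converges to $k$ independent copies of this limit.

By exchangeability, the first copy is at most the $q$-th largest of the others with probability $1-q/k$. Shifting it by $C\varepsilon^s$ changes this probability by at most $C\varepsilon^s$. Since the sequence was arbitrary, part 1 follows.

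For part 2, define $\hat f$ by $\sqrt{\hat f}=\frac12(\sqrt{f_-}+\sqrt{f^+})$. When the band contains $f$, we have $\mathcal L(\hat f)\le\sqrt{2\pi T}\,w$. For the drift given by Theorem 3.2, Markov's inequality yields $\mathbb P_b(\mathcal L(\hat f)<m_T-t)\le C/t$. $\square$

## References

Abe, Y. (2015), Maximum and minimum of local times for two-dimensional random walk, *Electronic Communications in Probability*, 20.

Acosta, J. (2014), Tightness of the recentered maximum of log-correlated Gaussian fields, *Electronic Journal of Probability*, 19.

Adler, R. J. and Taylor, J. E. (2007), *Random Fields and Geometry*, Springer.

Amorino, C. and Gloter, A. (2021), Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes, arXiv:2110.02774.

Anderson, T. W. (1955), The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society*, 6:170–176.

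Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes*, second edition, Springer.

Bramson, M. (1978), Maximal displacement of branching Brownian motion, *Communications on Pure and Applied Mathematics*, 31:531–581.

Castellana, J. V. and Leadbetter, M. R. (1986), On smoothed probability density estimation for stationary processes, *Stochastic Processes and their Applications*, 21:179–193.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013), Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors, *The Annals of Statistics*, 41:2786–2819.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017), Central limit theorems and bootstrap in high dimensions, *The Annals of Probability*, 45:2309–2352.

Dalalyan, A. and Reiß, M. (2007), Asymptotic statistical equivalence for ergodic diffusions: the multidimensional case, *Probability Theory and Related Fields*, 137:25–47.

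Dembo, A., Peres, Y., Rosen, J. and Zeitouni, O. (2004), Cover times for Brownian motion and random walks in two dimensions, *Annals of Mathematics*, 160:433–464.

Dembo, A., Rosen, J. and Zeitouni, O. (2026), Limit law for Brownian cover time of the two dimensional torus, arXiv:2610.03555.

Dexheimer, N., Strauch, C. and Trottner, L. (2022), Adaptive invariant density estimation for continuous-time mixing Markov processes under sup-norm risk, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 58:2029–2064.

Ding, J., Roy, R. and Zeitouni, O. (2017), Convergence of the centered maximum of log-correlated Gaussian fields, *The Annals of Probability*, 45:3886–3928.

Divol, V., Guérin, H., Nguyen, D.-T. and Tran, V. C. (2024), Measure estimation on a manifold explored by a diffusion process, arXiv:2410.11777.

Korostelev, A. and Nussbaum, M. (1999), The asymptotic minimax constant for sup-norm loss in nonparametric density estimation, *Bernoulli*, 5:1099–1118.

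Kouadio, D. G.-A., Monsan, V. and Yao, A.-F., Kernel density estimation for continuous time processes on Riemannian manifold, conference communication.

Kutoyants, Y. A. (2004), *Statistical Inference for Ergodic Diffusion Processes*, Springer.

Lepski, O. V. (1992), On problems of adaptive estimation in white Gaussian noise, *Advances in Soviet Mathematics*, 12:87–106.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, 113:221–253.

Mardia, K. V., Hughes, G., Taylor, C. C. and Singh, H. (2008), A multivariate von Mises distribution with applications to bioinformatics, *Canadian Journal of Statistics*, 36:99–109.

Pelletier, B. (2005), Kernel density estimation on Riemannian manifolds, *Statistics & Probability Letters*, 73:297–304.

Strauch, C. (2018), Adaptive invariant density estimation for ergodic diffusions over anisotropic classes, *The Annals of Statistics*, 46:3451–3480.

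Tsybakov, A. B. (1998), Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes, *The Annals of Statistics*, 26:2420–2469.
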